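# Consistent Nonlinear Learning with the Weight Heuristic: A Threshold at Length Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a learner that only ever expands its largest weights learn every target? We show that the answer depends on the units in which the features are measured. Consider adaptive polynomial expansion with a least-squares fit to noisy labels in each epoch. If every feature ranges over an interval longer than 4, the method is universally consistent and needs no fall-back rule. If a sparse feature ranges over an interval shorter than 4, it is not. The features may be dependent, and any fixed number of monomials may be expanded per epoch.

## 1 Introduction

A learner that builds its own features must decide where to look next. The `apple` algorithm of Agarwal, Beygelzimer, Hsu, Langford and Telgarsky [1] fits a polynomial, takes the unexpanded monomials with the largest weights, and multiplies them by the base features. Its authors motivate this *weight heuristic* on a single-monomial target and note that it has no general analysis. To guarantee consistency they add a *fall-back rule*, which also expands a monomial of lowest degree in every epoch. When is that rule needed?

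One might expect that it always is, since a target can be orthogonal to all the monomials leading up to it. However, label noise gives those monomials small nonzero weights. What matters is whether the weights of their competitors become smaller still.

This is a question about scale. The least sup norm of a monic polynomial of degree $n$ on an interval of length $L$ is $2(L/4)^n$. For $L>4$, a fit of bounded norm has exponentially small top-degree weights, and neglected monomials get their turn. For $L<4$, noise in those weights is amplified exponentially, and the algorithm can chase it forever.

We prove that this transition governs consistency (Theorems 1 and 2). For sparse data on the unit cube, failure has positive probability even for very simple targets (Theorem 3). The same threshold appears with exact fits, dense inputs and randomly perturbed targets (Theorem 4).

**Related work.** Growing a polynomial from its current terms goes back at least to [12, 17]. Guarantees are known for other selection rules and restricted targets, such as sparse polynomials under product distributions [3] and decision trees under perturbed product distributions [13]. Theorem 4 borrows from [13] the idea of removing cancellations by random perturbation. Greedy methods that scan a dictionary for correlation with the residual can be universally consistent [4], but that scan is the cost which the weight heuristic avoids.

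The closest work outside [1] concerns adaptive sparse grids and adaptive least squares [11, 5, 7, 14]. There, greedy selection is known to stall when an indicator vanishes, and safeguards like the fall-back rule are used. Eigel et al. [9] prove convergence of the unguarded algorithm of [11], assuming among other things that its indicators bound the true error. Theorem 1 needs no such assumption and covers every square-integrable target. We know of no earlier universal consistency theorem, or scale threshold, for selection by monomial weights.

The constant is classical. An interval of length 4 has logarithmic capacity one, and the same length limits approximation by polynomials with integer coefficients [10].

## 2 Consistency without a fall-back rule

This section describes the algorithm and states the results. Proofs are in Appendix A.

### 2.1 Algorithm description

Fix $d\ge2$ and a box $B=I_1\times\dots\times I_d$ with side lengths $L_i>0$. Put $L:=\min_iL_i$ and $R:=\max\{1,\max_{x\in B}\|x\|_\infty\}$. The input law $\mu$ is supported on $B$, and we assume throughout that it dominates a positive multiple of the uniform law on $B$.

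Feature $i$ is *sparse* if $0\in I_i$ and $\mu$ also dominates a positive multiple of the uniform law on the slice $B\cap\{x_i=0\}$. For example, the features could be independent, each equal to zero with probability $1/2$ and otherwise uniform on $[0,L]$.

Labels are $y=f(x)+\sigma\xi$, where $f\in L^2(\mu)$, $\sigma>0$, and $\xi$ is standard normal and independent of $x$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm, so the excess risk of $p$ is $\|p-f\|^2$. The weight of a monomial $m$ in $p$ is $p[m]$.

> **Algorithm 1.** Given an expansion size $s\ge1$, start from the parent set $P_1:=\{1\}$. In epoch $k=1,2,\dots$:
>
> 1. Let $S_k:=P_k\cup\{x_im: i\in[d],\ m\in P_k\}$. The monomials of $S_k\setminus P_k$ are the *candidates*.
> 2. Draw $N_k$ fresh examples, redrawing if the design matrix on $S_k$ lacks full column rank. Let $p_k$ be the least-squares fit on $S_k$.
> 3. Select the set $M_k$ of $s$ candidates with the largest $|p_k[m]|$, or all candidates if there are fewer. Break ties by a fixed order.
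> 4. Set $P_{k+1}:=P_k\cup M_k$.

This is `apple` with an intercept and with each epoch solved by regression, as in the motivating example of [1]. We assume that $N_k$ grows at most polynomially and that $N_k\ge\max\{k^{2d+7},2sdk\}$. The exponent is not optimized. All results concern fixed $d$ and $s$ as the number of epochs grows.

### 2.2 Wide features and a risk bound for every target

**Theorem 1.** *Suppose $L>4$, and let $0<\theta<\log(L/4)/\log R$. For every $f\in L^2(\mu)$, almost surely for all large $k$, the set $S_k$ contains every monomial of degree at most $\theta k^{1/d}$, and*
$$\|p_k-f\|^2\le\min_{\deg q\le\theta k^{1/d}}\|q-f\|^2+k^{-5}.$$
*In particular, $\|p_k-f\|\to0$ almost surely.*

The order $k^{1/d}$ is what the fall-back rule guarantees. No rule can improve it, because $|S_k|=O(k)$. Thus on wide features the weight heuristic explores at the optimal order by itself.

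The theorem also gives a replacement for the fall-back rule at any scale. Ranking candidates by $|p_k[m]|\,\rho^{\deg m}$ is the same as running Algorithm 1 on $x/\rho$. Every discount $0<\rho<L/4$ therefore yields universal consistency.

### 2.3 Narrow features and stalled expansions

**Theorem 2.** *Suppose feature 1 is sparse and $L_1<4$. There is $\varepsilon_0>0$ such that, for every $\delta>0$, some bounded target $f$ satisfies*
$$\Pr\big(\|p_k-f\|\ge\varepsilon_0\text{ for every }k\big)\ge1-\delta.$$

Hence, for each law whose features are all sparse, the algorithm is universally consistent if $L>4$ and is not if $L<4$. One narrow feature suffices, however wide the others are.

The failure has a simple form. Call a monomial *free* if it does not contain $x_1$. A run *stalls* if it never creates a free monomial of degree above $s$. Every fit in such a run has degree at most $s$ on the slice $\{x_1=0\}$, and sparsity gives this slice positive probability. On the unit cube, stalling needs no special target.

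**Theorem 3.** *Suppose $0\in B\subseteq[-1,1]^d$. For every $f\in L^2(\mu)$, the run stalls with positive probability. Consequently, if feature 1 is sparse and $f$ does not agree $\mu$-almost everywhere on $\{x_1=0\}$ with a polynomial of degree at most $s$, then $\inf_k\|p_k-f\|>0$ with positive probability.*

For $s=1$ this covers $f=x_2x_3$, which does not even depend on $x_1$. The probability supplied by the proof may be small.

Standard normalizations can put the data on the wrong side of the threshold. Ranking by $|p_k[m]|\sup_B|m|$ amounts to rescaling into $[-1,1]^d$. Scaling the example of Section 2.1 to unit variance gives $L=\sqrt{48/5}<4$.

### 2.4 Exact fits and smoothed targets

The threshold also appears without noise or sparsity. In the *exact* algorithm, step 2 returns $p_k:=\Pi_kf$, the orthogonal projection of $f$ onto $\operatorname{span}S_k$. Weights can now vanish identically, so we perturb the target. A *smoothed target* is
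$$f=f_0+\sum_m\xi_m\,m,$$
where $f_0\in L^2(\mu)$, the sum is over all monomials, and the $\xi_m$ are independent and atomless with $\sum_m|\xi_m|\|m\|<\infty$ almost surely.

**Theorem 4.** *Consider the exact algorithm.*

*(a) If $L\ge4$, then for every smoothed target, almost surely every monomial becomes a parent and $\|p_k-f\|\to0$.*

*(b) If $L<4$, $\mu$ is uniform and $s=1$, then some smoothed target has $\inf_k\|p_k-f\|>0$ with probability one.*

In this model the boundary belongs to the consistent side. For noisy labels we leave two cases open: the boundary $L=4$, and narrow features that are not sparse.

## 3 A worked example

Run the exact algorithm with $s=1$, uniform inputs on $[0,1]^3$, and
$$f(x)=\sqrt{x_1}+x_2x_3.$$
Suppose $P_k=\{1,x_1,\dots,x_1^{k-1}\}$. The projection of $x_2x_3$ is $(x_2+x_3)/2-1/4$. So $x_2$ and $x_3$ have weight $1/2$, and the only other candidate with nonzero weight is $x_1^k$.

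The shifted Legendre polynomial $\mathrm P_k$ has leading coefficient $\binom{2k}k$ and squared norm $1/(2k+1)$. Rodrigues' formula gives
$$\int_0^1z^\lambda\,\mathrm P_k(z)\,dz=\frac{\lambda(\lambda-1)\cdots(\lambda-k+1)}{(\lambda+1)\cdots(\lambda+k+1)}.$$
Taking $\lambda=1/2$,
$$|p_k[x_1^k]|=\frac{2\binom{2k}k}{(2k-1)(2k+3)}=\frac45,\ \frac47,\ \frac89,\ \dots$$
This sequence increases from $k=2$ on, so it always exceeds $1/2$. The algorithm expands powers of $x_1$ forever, never creates $x_2x_3$, and keeps excess risk at least $1/144$.

Now express the same data in the units $z=4x$. In the second epoch, $z_1^2$ has weight of magnitude $1/28$, while $z_2$ and $z_3$ have weight $1/8$. The interaction is created at once.

The failure also occurs for the stochastic gradient version of `apple` with an intercept. With step sizes $1/t$, stochastic gradient descent on a fixed feature set converges to the projection. All comparisons above are strict, so the epoch lengths can be chosen successively to make the chance of leaving this path in epoch $k$ at most $\delta2^{-k}$.

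## References

[1] A. Agarwal, A. Beygelzimer, D. Hsu, J. Langford, M. Telgarsky. Scalable nonlinear learning with adaptive polynomial expansions. arXiv:1410.0440, 2014.

[2] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

[3] A. Andoni, R. Panigrahy, G. Valiant, L. Zhang. Learning sparse polynomial functions. *SODA*, 2014.

[4] A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008.

[5] A. Chkifa, A. Cohen, C. Schwab. High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs. *Found. Comput. Math.*, 2014.

[6] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.

[7] A. Cohen, G. Migliorati. Multivariate approximation in downward closed polynomial spaces. arXiv:1612.06690.

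[8] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[9] M. Eigel, O. Ernst, B. Sprungk, L. Tamellini. On the convergence of adaptive stochastic collocation for elliptic partial differential equations with affine diffusion. arXiv:2008.07186.

[10] Le Baron O. Ferguson. *Approximation by Polynomials with Integral Coefficients*. AMS, 1980.

[11] T. Gerstner, M. Griebel. Dimension-adaptive tensor-product quadrature. *Computing*, 2003.

[12] A. G. Ivakhnenko. Polynomial theory of complex systems. *IEEE Trans. Systems, Man and Cybernetics*, 1971.

[13] A. T. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

[14] G. Migliorati. Adaptive approximation by optimal weighted least squares methods. arXiv:1807.00402.

[15] F. Nazarov, M. Sodin, A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212.

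[16] V. Rokhlin. A fast algorithm for the discrete Laplace transformation. *J. Complexity*, 1988.

[17] T. Sanger, R. Sutton, C. Matheus. Iterative construction of sparse polynomial approximations. *NIPS 4*, 1992.

## A Proofs and other technical material

Constants $C,c>0$ may depend on $B,\mu,s,\sigma$, the sequence $(N_k)$, and the norm of a fixed target. They never depend on $k$ or on the history of the run. Sup norms are over $B$.

Let $n_k$ be the largest degree in $S_k$. Every epoch adds a parent, and parents have degree below $n_k$. Hence
$$k\le|P_k|\le n_k^d,\qquad n_k\le k,\qquad|S_k|\le2sdk.$$
Moreover, $n_k$ increases, by one, exactly when a monomial of degree $n_k$ is selected.

### A.1 Estimates for one epoch

**Lemma 5.** *Let $p$ have degree at most $n$, where $n\ge1$.*

*(i) $\|p\|_\infty\le Cn^d\|p\|$.*

*(ii) If $\deg m=n$, then $|p[m]|\le C(4/L)^n\|p\|$.*

*(iii) If $0\in B$ and $\deg m\le s$, then $|p[m]|\le Cn^{2s+d}\|p\|$.*

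*Proof.* Expand $p$ in the tensor Legendre basis, orthonormal for the uniform law on $B$. The coefficient vector has length at most $C\|p\|$. The factor of degree $j$ on $I_i$ has sup norm $\sqrt{2j+1}$, so Cauchy–Schwarz gives (i).

That factor has leading coefficient $\sqrt{2j+1}\binom{2j}jL_i^{-j}\le(4/L_i)^j$. A monomial of degree $n$ occurs only in the basis element with the same exponents, which gives (ii).

For (iii), $p[m]$ is a multiple of a derivative of order at most $s$ at the origin. Apply (i) and Markov's inequality $\|\partial_ip\|_\infty\le2n^2L_i^{-1}\|p\|_\infty$ [8]. ∎

Condition on $P_k$. Give $H:=\operatorname{span}S_k$ the $L^2(\mu)$ inner product, and let $\phi$ be the vector of functions in an orthonormal basis. Put $G:=N_k^{-1}\sum_t\phi(x^{(t)})\phi(x^{(t)})^\top$. Given the inputs, $p_k$ is Gaussian on $H$ with covariance $\sigma^2G^{-1}/N_k$. The first two parts of the next lemma are a standard stability argument, as in [6].

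**Lemma 6.** *For $k\ge2$:*

*(i) For i.i.d. inputs, $\Pr(\|G-I\|_F>k^{-2})\le Ck^{-2}$. Hence redrawing changes the law of the sample by at most $Ck^{-2}$ in total variation.*

*(ii) $\Pr(\|p_k-\Pi_kf\|^2>k^{-5})\le Ck^{-2}$.*

*(iii) If $q\in H$ and $q[m]=1$, then $\Pr(|p_k[m]|\le u)\le u\sqrt{N_k}\,\|q\|_\infty/\sigma$ for all $u>0$.*

*Proof.* Lemma 5(i) gives $|\phi|\le Ck^d$. Therefore $\mathbb E\|G-I\|_F^2\le\mathbb E|\phi|^4/N_k\le Ck^{2d}|S_k|/N_k\le Ck^{-6}$, which implies (i).

Next, $p_k-\Pi_kf=G^{-1}b$, where $b$ is the sample mean of the centered vector $\phi(x)(y-\Pi_kf(x))$. For i.i.d. inputs, $\mathbb E|b|^2\le Ck^{2d}/N_k\le Ck^{-7}$. Together with (i), this implies (ii).

Given the inputs, the variance of $p_k[m]$ is $\sigma^2\max_{q'\in H\setminus\{0\}}q'[m]^2/\sum_tq'(x^{(t)})^2$. This is at least $\sigma^2/(N_k\|q\|_\infty^2)$. A Gaussian of standard deviation $\tau$ lies in $[-u,u]$ with probability at most $u/\tau$, which gives (iii). ∎

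### A.2 Proof of Theorem 1

Let $\theta_*:=\log(L/4)/\log R$. Since $R\ge L/2$, we have $\theta_*<1$. Fix $\theta'\in(\theta,\theta_*)$. By Lemma 6, with $q=m$ in part (iii), and Borel–Cantelli, almost surely for all large $k$,
$$\|p_k-\Pi_kf\|^2\le k^{-5}\qquad\text{and}\qquad|p_k[m]|\ge\sigma k^{-3}N_k^{-1/2}R^{-\deg m}\quad\text{for all }m\in S_k.$$
As $k\le n_k^d$, each candidate of degree at most $\theta'n_k$ has weight of magnitude at least $n_k^{-C}R^{-\theta'n_k}$. By Lemma 5(ii), each candidate of degree $n_k$ has weight of magnitude at most $CR^{-\theta_*n_k}$. For large $k$, the former all outrank the latter.

Let $\ell_k$ be the least degree of a monomial outside $P_k$. It is nondecreasing, and $S_k$ contains every monomial of degree at most $\ell_k$. Put $\Delta_k:=\theta'n_k-\ell_k$. For large $k$ there are three cases.

- If $n_{k+1}=n_k$, then $\Delta_{k+1}\le\Delta_k$.
- If $n_{k+1}=n_k+1$ and $\Delta_k<0$, then $\Delta_{k+1}<1$.
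- If $n_{k+1}=n_k+1$ and $\Delta_k\ge0$, then a candidate of degree $n_k$ was selected, and hence so was every non-parent of degree $\ell_k$. Thus $\ell_{k+1}\ge\ell_k+1$ and $\Delta_{k+1}\le\Delta_k$.

So $\Delta_k$ is bounded above, and $\ell_k\ge\theta k^{1/d}$ for large $k$. The risk bound follows from $\|p_k-f\|^2=\|\Pi_kf-f\|^2+\|p_k-\Pi_kf\|^2$. It tends to zero because polynomials are dense in $L^2(\mu)$. ∎

### A.3 Steering the first epochs

Let $F$ be the set of free monomials of degree at most $s$. Once $1,x_2,\dots,x_2^{s-1}$ are parents, define for each $0\le r<s$ the *head* $x_1^jx_2^r$, where $j$ is least such that this monomial is not a parent. The $s$ heads are candidates, and none is free.

For $J\ge s$, fix the following *schedule*. In each epoch $k<s$, select $x_2^k$ and fill $M_k$ arbitrarily. In epochs $s,\dots,J$, select the heads.

After the schedule, every head has $j>J-s$. All free monomials of $S_{J+1}$ already belong to $S_s$, and hence to $F$. So a run that follows the schedule and afterwards selects no free monomial stalls.

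**Lemma 7.** *For every target $f$, the run follows the schedule with positive probability. For every $\delta>0$, there is $g$ in the span of the scheduled $P_{J+1}$ such that this probability is at least $1-\delta$ for the target $f+g$. After the schedule, $g$ has no effect on the weights of candidates.*

*Proof.* The first claim holds because, given the inputs, each weight vector is a nondegenerate Gaussian.

For the second, take $g:=\sum_{k\le J}A_k\sum_{m\in M_k}m$ and choose $A_J,\dots,A_1$ in that order. Least squares is linear in the labels and reproduces $\operatorname{span}S_k$. So in epoch $k$ of the schedule, the terms of index below $k$ affect only parents, and term $k$ adds $A_k$ to the weights on $M_k$. The remaining contribution to the weights has a law that does not depend on $A_1,\dots,A_k$. Choose $A_k$ so that all its entries have magnitude below $A_k/2$ with probability at least $1-\delta/J$.

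The last claim holds because $g$ is reproduced and involves only parents. ∎

### A.4 Proof of Theorem 2

A head might wait a very long time to be selected, so we cannot simply sum failure probabilities over epochs. Instead, we charge the chance of selecting a free monomial to the chance of selecting a head.

This uses two facts about the standard Gaussian measure $\gamma$ on a Euclidean space. Let $Z\sim\gamma$, and let $Q$ be closed, symmetric and convex with $\gamma(Q)>0$.

- *Anderson's inequality* [2]. For all $v$, $\Pr(v+Z\in Q)\le\gamma(Q)$.
- *The geometric KLS lemma* [15, §1, log-concave form with $\lambda=2$]. Let $D\subseteq Q$ be closed and let $A\subseteq D$ be Borel. If every segment in $Q$ that meets $A$ has at least half its length in $D$, then $\gamma(A)\gamma(Q)\le\gamma(D)^2$.

For $s>1$ the event we need is not convex, and the next lemma takes the place of Anderson's inequality.

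**Lemma 8.** *Let $W_1,\dots,W_n$ be nonzero linear forms. For $u>0$, let $K_u$ be the set where fewer than $s$ of the $|W_i|$ exceed $u$. With $\Lambda:=(4s)^{s-1}$, for all $v$,*
$$\Pr(v+Z\in K_u)\le s\,e^{\|v\|^2/2}\,\gamma(K_{\Lambda u}).$$

*Proof.* For a level $w>0$ and a set $E\subseteq[n]$ with $|E|<s$, define
$$\begin{aligned}Q_E&:=\{|W_i|\le w\text{ for all }i\notin E\},\\ D_E&:=Q_E\cap\{|W_i|\ge w\text{ for all }i\in E\},\\ A_E&:=Q_E\cap\{|W_i|>4sw\text{ for all }i\in E\}.\end{aligned}$$
On a segment that meets $A_E$, each $W_i$ with $i\in E$ is affine and somewhere exceeds $4sw$ in magnitude. So $|W_i|<w$ on at most a fraction $1/(2s)$ of the segment. The KLS lemma gives $\gamma(A_E)\gamma(Q_E)\le\gamma(D_E)^2$. By Cauchy–Schwarz and Anderson's inequality,
$$\begin{aligned}\Pr(v+Z\in A_E)&=\mathbb E\big[1_{A_E}(Z)\,e^{\langle v,Z\rangle-\|v\|^2/2}\big]\\&\le\gamma(A_E)^{1/2}\big(e^{\|v\|^2}\Pr(2v+Z\in Q_E)\big)^{1/2}\le e^{\|v\|^2/2}\gamma(D_E).\end{aligned}$$
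The sets $D_E$ lie in $K_w$ and overlap only in null sets. Hence $\Pr(v+Z\in\bigcup_EA_E)\le e^{\|v\|^2/2}\gamma(K_w)$.

Now take the $s$ levels $w=(4s)^lu$ with $0\le l<s$. At any point of $K_u$, one of the disjoint intervals $(w,4sw]$ contains no $|W_i|$. The point then belongs to some $A_E$ at that level. Summing over the levels finishes the proof. ∎

Let $\psi$ be $x_2^{s+1}$ minus its projection onto $\operatorname{span}F$, taken under the restriction of $\mu$ to $\{x_1=0\}$. Put
$$f_0:=\varepsilon\,\psi\,1\{x_1=0\}.$$
This function is bounded, and $\|f_0\|>0$ by sparsity. It is orthogonal to $F$ and to every monomial containing $x_1$.

**Lemma 9.** *There are $\varepsilon,C,j_0>0$ with the following property. Suppose $k\ge2$, the heads are defined, and all free monomials of $S_k$ lie in $F$. Under the target $f_0$ and conditionally on $P_k$, each head $h=x_1^jx_2^r$ with $j\ge j_0$ satisfies*
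$$\Pr(M_k\text{ contains a free monomial and }h\notin M_k)\le C(L_1/4)^j\Pr(h\in M_k)+Ck^{-2}.$$

*Proof.* **Reduction to a shifted Gaussian.** Any $q\in H$ equals $\sum_{m\in F}q[m]m$ on the slice. By sparsity and equivalence of norms on the fixed space $\operatorname{span}F$,
$$|q[m]|\le C_0\|q\|\qquad(q\in H,\ m\in F).\tag{1}$$

Selection depends only on $U:=\sqrt{N_k}\,p_k/\sigma$. By Lemma 6(i), we may take the inputs to be i.i.d. at a cost of $Ck^{-2}$. When $\|G-I\|_F\le k^{-2}$, the conditional law of $U$ is $\mathcal N(a,G^{-1})$, where
$$\langle Ga,q\rangle=\sigma^{-1}N_k^{-1/2}\sum_tq(x^{(t)})f_0(x^{(t)})\qquad(q\in H).$$
Otherwise set $a:=0$. Since $f_0$ is supported on the slice, (1) gives
$$\|a\|\le C\sum_{m\in F}\Big|N_k^{-1/2}\sum_tm(x^{(t)})f_0(x^{(t)})\Big|.$$
Each inner sum has independent centered terms bounded by $C\varepsilon$. Hoeffding's inequality gives $\Pr(\|a\|>z)\le Ce^{-cz^2/\varepsilon^2}$, with $C,c$ independent of $\varepsilon$. Fix $\varepsilon$ small enough that
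$$\mathbb E\,e^{2\|a\|^2}\le2.\tag{2}$$

When $\|G-I\|_F\le k^{-2}$, the relative entropy of $\mathcal N(a,I)$ with respect to $\mathcal N(a,G^{-1})$ is $\frac12(\operatorname{tr}(G-I)-\log\det G)\le k^{-4}$. By Pinsker's inequality, at a further cost of $Ck^{-2}$ we may assume that $U=a+Z$, where $Z$ is standard Gaussian on $H$ and independent of $a$.

In this model, let $\beta$ be the probability on the left of the lemma and let $\alpha:=\Pr(h\in M_k)$. It suffices to prove $\beta\le C(L_1/4)^j\alpha$.

**The head has large conditional variance.** Let $T_j$ be the monic Chebyshev polynomial of $I_1$, whose sup norm is $2(L_1/4)^j$ [8]. Put $q_h:=T_j(x_1)x_2^r\in H$, so that
$$\eta:=\|q_h\|\le2R^s(L_1/4)^j.$$
We have $q_h[h]=1$, and every other monomial of $q_h$ is a parent. Condition on $a$ and on the component of $Z$ orthogonal to $q_h$. This fixes the weights of all candidates except $h$, and leaves $U[h]$ Gaussian with standard deviation $1/\eta$. Thus, conditionally,
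$$\Pr(|U[h]|\le u)\le\eta u,\qquad\Pr(|U[h]|>u)\ge ce^{-\eta^2u^2}.\tag{3}$$

**A lower bound on $\alpha$.** Define $K_u$ as in Lemma 8, using the weights of the candidates other than $h$. Since $K_u$ is symmetric,
$$\Pr(U\in K_u\mid a)=e^{-\|a\|^2/2}\,\mathbb E_Z\big[1_{K_u}(Z)\cosh\langle a,Z\rangle\big]\ge e^{-\|a\|^2/2}\gamma(K_u).$$
By (2) and Jensen's inequality, $\Pr(U\in K_u)\ge\gamma(K_u)/2$. If $U\in K_u$ and $|U[h]|>u$, then $h$ is selected. So (3) gives
$$\gamma(K_u)\le Ce^{\eta^2u^2}\alpha\qquad\text{for all }u>0.\tag{4}$$

**An upper bound on $\beta$.** For $v\in H$, a Gaussian change of measure, Lemma 8 and (2) give
$$\mathbb E\big[1_{K_u}(U)e^{\langle v,U\rangle}\big]=\mathbb E\big[e^{\langle v,a\rangle+\|v\|^2/2}\Pr(a+v+Z\in K_u\mid a)\big]\le2s\,e^{2\|v\|^2}\gamma(K_{\Lambda u}).$$
Let $m$ be a free candidate and let $z\ge0$. Take $v$ to represent the functional $q\mapsto\pm zq[m]/(4C_0^2)$. By (1) and the Chernoff bound,
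$$\Pr(U\in K_u,\ |U[m]|\ge z)\le4s\,e^{-z^2/(8C_0^2)}\gamma(K_{\Lambda u}).\tag{5}$$

Suppose $m$ is selected and $h$ is not. Let $u\ge1$ be the integer with $u-1\le|U[m]|<u$. Then $U\in K_u$ and $|U[h]|\le u$. Summing over the at most $|F|$ free candidates, and using (3), (5) and (4) in turn,
$$\beta\le C\eta\sum_{u\ge1}u\,e^{-(u-1)^2/(8C_0^2)}\gamma(K_{\Lambda u})\le C\eta\,\alpha\sum_{u\ge1}u\,e^{-(u-1)^2/(8C_0^2)+\eta^2\Lambda^2u^2}.$$
Choose $j_0$ so that $\eta^2\Lambda^2\le1/(16C_0^2)$ whenever $j\ge j_0$. The last series is then bounded by a constant. ∎

*Proof of Theorem 2.* Take $J\ge s+j_0$, and run the algorithm with target $f_0$ from the end of the schedule. Let $\tau$ be the first later epoch that selects a free monomial. Lemma 9 applies up to and including epoch $\tau$. In that epoch at least one of the $s$ heads is not selected. Therefore
$$\Pr(\tau<\infty)\le C\sum_{k>J}k^{-2}+C\sum_{r<s}\sum_{j>J-s}(L_1/4)^j\sum_{k>J}\Pr(x_1^jx_2^r\in M_k).$$
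Each monomial is selected at most once, so the innermost sum is at most one. Choose $J$ so that the bound is at most $\delta/2$.

By Lemma 7, some $f=f_0+g$ follows the schedule with probability at least $1-\delta/2$, and afterwards selects as $f_0$ does. The run then stalls with probability at least $1-\delta$. On that event every $p_k-g$ is orthogonal to $f_0$. Hence $\|p_k-f\|\ge\|f_0\|=:\varepsilon_0$ for all $k$. ∎

### A.5 Proof of Theorem 3

We first show that any moderately large set of monomials on the unit cube is nearly dependent. The dyadic approximation of exponentials used here is familiar from fast Laplace transforms [16].

Let $r:=\lceil\log^2k\rceil$. For an integer $a\in[2^l,2^{l+1})$, put $b:=3\cdot2^{l-1}$. For $|z|=e^{-u}\le1$,
$$|z|^a=\sum_{i\ge0}\Big(\frac{b-a}b\Big)^i\,\frac{e^{-bu}(bu)^i}{i!},$$
with all terms read as zero at $z=0$. Term $i$ has magnitude at most $3^{-i}$. Truncate after $r$ terms, allow a factor $\operatorname{sign}z$, and include the constants. Then $1,z,\dots,z^k$ all lie within uniform distance $2\cdot3^{-r}$ of a space of dimension $O(r\log k)$.

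Taking products, all monomials of $S_k$ lie within $C3^{-r}$ of a space of dimension $D=O(\log^{3d}k)$. The approximants of any $D+1$ monomials are linearly dependent. Normalize such a dependence so that its coefficient of largest magnitude is one. This gives a polynomial $q$ on those monomials, and one of them $m$, with
$$q[m]=1,\qquad\|q\|_\infty\le C(D+1)3^{-r}.\tag{6}$$
This bound decays faster than every power of $k$.

Next, there are at least $\sqrt k$ candidates. Suppose the parents have $a_1$ distinct exponents of $x_1$ and $a_2$ distinct exponent vectors in the other variables, so that $a_1a_2\ge k$. For each exponent of $x_1$, multiply a parent of largest degree with that exponent by $x_2$. This gives $a_1$ distinct candidates. Multiplying by $x_1$ in the same way gives $a_2$ distinct candidates.

For large $k$ we can thus form $s$ disjoint groups of $D+1$ candidates. By (6) and Lemma 6(iii), with probability at least $1-k^{-2}$ each group contains a weight of magnitude above $k^{2s+d+1}$. By Lemmas 5(iii) and 6(ii), with probability at least $1-Ck^{-2}$ all weights on $F$ have magnitude at most $Ck^{2s+d}$. So for large $k$, whatever $P_k$ is, a member of $F$ is selected with probability at most $Ck^{-2}$.

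Choose $J$ large enough that these bounds apply and sum over $k>J$ to at most $1/2$. By Lemma 7 the run follows the schedule with positive probability. It then stalls with conditional probability at least $1/2$.

In a stalled run, $\|p_k-f\|$ is at least the distance from $f$ to $\operatorname{span}F$ under the restriction of $\mu$ to the slice. This distance is positive under the additional hypotheses of the theorem. ∎

### A.6 Proof of Theorem 4

**(a)** Fix a target. The nested projections $p_k$ converge in $L^2(\mu)$ to some $p_\infty$. For a fixed polynomial $q$ and large $k$, the polynomials $p_k$ and $p_k-q$ have the same weights in degree $n_k$. Since $L\ge4$, Lemma 5(ii) gives
$$\limsup_k\max_{\deg m=n_k}|p_k[m]|\le C\|p_\infty-q\|.$$
Polynomials are dense, so the left side is zero. A monomial of degree $n_k$ is selected in infinitely many epochs. Hence a candidate that is never selected has weight tending to zero along those epochs.

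Now fix a reachable parent set $P$, one of its candidates $m$, and all perturbations except $\xi_m$. Consider runs started from $P$. Changing $\xi_m$ by $t$ adds $t$ to the weight of $m$ and changes no other weight.

Suppose two values of $\xi_m$ both leave $m$ unselected forever. By induction the two runs select the same monomials. The two weights of $m$ then differ by a constant and tend to zero along the same epochs, so the two values are equal.

Since $\xi_m$ is atomless and independent of the other perturbations, $m$ is almost surely selected in the run from $P$. There are countably many pairs $(P,m)$, so almost surely every candidate of the actual run is eventually selected. By induction on degree, every monomial becomes a parent. Thus $p_k\to f$.

**(b)** Relabel so that $L_1<4$. Let $\pi_j$ be the monic Legendre polynomials of $I_1$, and let $\chi$ be the monic quadratic Legendre polynomial of $I_2$. Since $\|\pi_j\|\le\|T_j\|\le2(L_1/4)^j$, the series
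$$f_0:=\chi(x_2)+\sum_{j\ge1}\pi_j(x_1)$$
converges in $L^2(\mu)$.

Consider the path $P_k=\{1,x_1,\dots,x_1^{k-1}\}$. Each $S_k$ is closed under taking divisors, so $\Pi_k$ keeps exactly the Legendre terms whose exponents occur in $S_k$. Thus $\Pi_kf_0$ has weight one on $x_1^k$ and zero on all other candidates.

For each monomial $m$, the sequence $\Pi_km$ takes finitely many values, so its weights are bounded by some $C_m$. Take $\xi_m$ uniform on $[-\delta_m,\delta_m]$, where $\delta_m>0$ satisfy
$$\sum_m\delta_mC_m<\tfrac12,\qquad\sum_m\delta_m\|m\|<\tfrac12\|\chi\|.$$
For every outcome, $x_1^k$ is selected in epoch $k$, and the run stays on the path. Every $p_k$ is then orthogonal to $\chi(x_2)$, so $\|p_k-f\|\ge\langle f,\chi\rangle/\|\chi\|\ge\|\chi\|/2$. ∎
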